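\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PW}{\mathrm{PW}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal local sampling of bandlimited functions on graphs and an exponential advantage of GNNs over NNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels does a Graph Neural Network (GNN) need in order to predict a bandlimited signal on part of a graph within an error $\varepsilon$? We prove an inequality, valid on every graph and every complete manifold, that bounds the local dimension of bandlimited signals at accuracy $\varepsilon$ by their local dimension at accuracy $1/2$. It characterizes the graphs that obey the Euclidean sampling bound: they are those whose random walk returns, on average, no more often than on $\Z^d$. On all such graphs, a GNN with plain mean aggregation, trained by least squares, needs only $O((\log\varepsilon^{-1}/\log\log\varepsilon^{-1})^d)$ labels and weights when the product of radius and bandwidth is fixed. This number of labels is optimal, and no smoothness or symmetry is assumed. On lattices with edge weights in $[1/2,2]$, by contrast, every learner that ignores the graph needs $\Omega(\varepsilon^{-d})$ labels, and a ReLU Neural Network (NN) needs $\Omega(\varepsilon^{-d/2})$ weights. The advantage of GNNs over NNs is thus exponential in both resources.
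\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) are a standard tool for predicting missing node labels from a few observed ones. To explain their advantage over ordinary Neural Networks (NNs), one must determine how many labels and weights a GNN needs, and prove that a network without the graph needs more.

Neuman, Wang and Xie \cite{NWX} proposed to study this question through sampling theory. Write $L=\log\varepsilon^{-1}$. From a regularized Shannon formula, they built a lattice GNN that recovers a bandlimited function on $[-1,1]^d$ within $\varepsilon$ using $O(L^d)$ samples and weights. They compared it with the $O(L^{d+1})$ weights of the NN construction in \cite{OSZ}. Two matters remain. First, the comparison is between upper bounds, and as both are polynomial in $L$, these results cannot exhibit a large gap. Second, the proof relies on the Fourier transform, while the settings to which \cite{NWX} points are manifolds, incomplete lattices and groups.

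We treat both matters by considering signals that are bandlimited with respect to the graph itself. The Euclidean tools are then lost. Multiplication by a window need not preserve even approximate bandlimitedness, and the signals may be no better than H\"older continuous in the node coordinates. We show that the Euclidean rate, including its double logarithm, survives nonetheless.

In Euclidean space, the relevant quantity is the number of eigenvalues above $\varepsilon$ of the space--frequency concentration operator. Its one-dimensional behavior as $\varepsilon\to0$ goes back to Widom \cite{Wid}. Kulikov and Dam Larsen \cite{KD} recently obtained uniform estimates in $\R^d$, including the order $(L/\log(L/\sigma))^d$ when $L$ is large compared with the space--bandwidth product $\sigma$. On graphs and Dirichlet spaces, the sampling theorems of \cite{Pes,AEAO,CKP} recover a signal from labels spread over the whole space, so their number is infinite on an infinite lattice. For graphon signals, \cite{NB} gives a GNN using $O(\varepsilon^{-10/9})$ samples. The closest local result without smoothness that we know concerns harmonic functions: Hauck, Ma and Peterseim \cite{HMP} proved that their local $n$-widths decay like $\exp(-cn^{1/(d-1)})$ for measurable elliptic coefficients. A bandlimited function, unlike a harmonic one, satisfies no local equation.

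Our contributions to sampling theory are the following.
\begin{itemize}
\item We prove that on every graph and every complete manifold, a bound on the local dimension at accuracy $1/2$ improves itself to a bound at every accuracy (Theorem~\ref{thm:main}).
\item We characterize the graphs on which the optimal Euclidean label count holds (Theorem~\ref{thm:char}). They include supercritical percolation clusters and all groups of polynomial growth.
\end{itemize}
For GNNs, we obtain the following.
\begin{itemize}
\item A network whose filter is repeated mean aggregation attains this count, with selected or with random labels (Theorem~\ref{thm:gnn}). On weighted lattices, uniform samples also suffice, at the cost of a power of $\log L$ (Theorem~\ref{thm:grid}).
\item On weighted lattices, NNs need exponentially more labels and exponentially more weights (Theorem~\ref{thm:sep}).
\end{itemize}

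Two ideas behind Theorem~\ref{thm:main} are borrowed. Following a determinant through nested balls comes from the work of Colding and Minicozzi, Li, and Kleiner on harmonic functions \cite{CM,Li,Kle}. Using Chebyshev polynomials to express finite propagation speed on a graph goes back to Carne \cite{Car}. We connect them through an exact factorization of the spectral projection into local filters, which takes the place of the missing local equation.

We fix notation in \S\ref{sec:prelim}. The results, their ramifications and a proof outline are in \S\ref{sec:results}. The proofs occupy \S\ref{sec:pfmain}--\S\ref{sec:pfsep}, and \S\ref{sec:disc} discusses limitations. The appendix contains two auxiliary proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\Z_+$ for the positive integers. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the dimension $d$ and, where it occurs, on the constant $A$ of Theorem~\ref{thm:char}. Throughout, $0<\varepsilon\le1/2$, $L=\log\varepsilon^{-1}$, and
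\begin{equation}\label{kappa}
\kappa(\sigma,L):=1+\sigma+\frac{L}{\log(e+L/\sigma)},\qquad \sigma>0.
\end{equation}
For fixed $\sigma$ and large $L$, this is of order $L/\log L$. Since $\kappa(\sigma,aL)\le a\kappa(\sigma,L)$ for $a\ge1$, dividing $\varepsilon$ by a constant increases $\kappa$ by at most a constant factor.

\paragraph{Graphs.} A graph is a countable set $V$ with symmetric weights $w(x,y)\ge0$. Loops are allowed, each node has finitely many neighbors, and $\deg(x):=\sum_yw(x,y)>0$. We use the inner product $\langle f,g\rangle=\sum_xf(x)g(x)\deg(x)$ and its norm $\|\cdot\|$. With $\delta_x:=\mathbf 1_{\{x\}}/\deg(x)$, we have $f(x)=\langle f,\delta_x\rangle$. The \emph{mean aggregation} operator and the Laplacian are
\[
Sf(x):=\frac12f(x)+\frac1{2\deg(x)}\sum_yw(x,y)f(y),\qquad \Delta:=I-S .
\]
Both are self-adjoint with spectrum in $[0,1]$. The entries $S^t(x,y)$ are the transition probabilities of the lazy random walk.

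\paragraph{Balls.} Each graph comes with nonempty finite sets $B_1\subset B_2\subset\cdots$ such that $B_{r+1}$ contains all neighbors of $B_r$. Balls around a fixed node are one example. If $\Pi_r$ denotes multiplication by $\mathbf 1_{B_r}$, then
\begin{equation}\label{speed}
\Delta\Pi_r=\Pi_{r+1}\Delta\Pi_r .
\end{equation}

\paragraph{Weighted lattices.} A \emph{weighted lattice} has node set $V=\Z^d\cap[-M,M]^d$, where $M\in\Z_+\cup\{\infty\}$. Its nearest-neighbor edges have arbitrary weights in $[1/2,2]$, and loops are added to make $\deg\equiv4d$. We take $B_r=\{x\in V:|x|\le r\}$, where $|\cdot|$ is the maximum norm. When predicting on $B_R$, we assume $M\ge2R$ and give the node $x$ the feature $x/R$. Thus $B_R$ is a grid in $[-1,1]^d$. The \emph{flat lattice} has $M=\infty$ and all nearest-neighbor weights equal to $1$.

We will use Delmotte's Gaussian and H\"older estimates \cite{Del}, in the following weak form. There is $\alpha=\alpha(d)>0$ such that, for integers $1\le T\le M^2$ and $|x-x'|\le\sqrt T$,
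\begin{align}
S^T(x,y)&\lesssim T^{-d/2}e^{-|x-y|/\sqrt T},\label{gauss}\\
|S^T(x,y)-S^T(x',y)|&\lesssim\big(|x-x'|/\sqrt T\big)^{\alpha}\,T^{-d/2}e^{-|x-y|/\sqrt T}.\label{holder}
\end{align}
The case of finite $M$ follows from the case $M=\infty$ by even reflection and summation over images.

\subsection{Bandlimited functions and local sampling}\label{sec:band}

For $\lambda>0$, let $P_\lambda:=\mathbf 1_{[0,\lambda^2]}(\Delta)$. Its range $\PW_\lambda$ is the space of \emph{$\lambda$-bandlimited} signals. This extends the Euclidean notion. If $F\in L^2(\R^d)$ has spectrum in $[-\sigma,\sigma]^d$ and $R\ge\sigma$, then $f=F(\cdot/R)$ lies in $\PW_{\sigma/R}$ on the flat lattice, and $\|f\|^2=4dR^d\|F\|_{L^2}^2$.

\begin{definition}
The \emph{local dimension} $N_\varepsilon(r,\lambda)$ is the largest dimension of a subspace $E\subset\PW_\lambda$ such that $\|\Pi_rf\|>\varepsilon\|f\|$ for every nonzero $f\in E$. Equivalently, it is the number of singular values of $\Pi_rP_\lambda$ that exceed $\varepsilon$.
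\end{definition}

A deterministic method, adaptive or not, that recovers $\Pi_rf$ within $\varepsilon$ for all $f$ in the unit ball of $\PW_\lambda$ needs at least $N_\varepsilon(r,\lambda)$ labels. Otherwise, some unit vector $f\in E$ vanishes at all nodes queried on the input $0$, and the method cannot distinguish $f$ from $-f$.

\subsection{GNN architecture}

Suppose the nodes carry features $X_v\in\R^p$, with $p$ fixed, at mutual $\ell^1$-distance at least $\tau>0$. Let $\rho$ be the ReLU, and let $\Lambda\subset V$ be a finite set of labeled nodes. Our network is
\begin{equation}\label{gnn}
\Psi=S^{2t}\Big(\sum_{y\in\Lambda}a_y\,\rho\big(1-\tau^{-1}\|X_{\cdot}-X_y\|_1\big)\Big).
\end{equation}
The term multiplying $a_y$ is the indicator of $y$. As $|s|=\rho(s)+\rho(-s)$, the network has two ReLU layers and $O(|\Lambda|)$ weights. As in \cite{NWX}, a single filter follows the activations and is not counted among the weights. Here the filter consists of $2t$ rounds of mean aggregation and has no trainable entries.

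We train the $a_y$ by minimizing $\sum_{y\in\Lambda}|\Psi(y)-f(y)|^2$. This amounts to interpolation with a diffusion kernel \cite{KL}, for which the next lemma is standard.

\begin{lemma}\label{lem:train}
Let $f=S^tg$. Put $\varphi_x:=S^t\delta_x$, and let $Q_\Lambda$ be the orthogonal projection onto the span of $\{\varphi_y\}_{y\in\Lambda}$. The minimal loss is zero, all minimizers give the same function $\Psi_\Lambda f$, and
\begin{equation}\label{err}
f-\Psi_\Lambda f=S^t(I-Q_\Lambda)g,\qquad |f(x)-\Psi_\Lambda f(x)|\le\|g\|\,\|(I-Q_\Lambda)\varphi_x\| .
\end{equation}
\end{lemma}

\begin{proof}
The outputs of \eqref{gnn} are the functions $S^tv$ with $v$ in the range of $Q_\Lambda$, and $(f-S^tv)(x)=\langle g-v,\varphi_x\rangle$. This vanishes on $\Lambda$ exactly when $v=Q_\Lambda g$.
\end{proof}

\section{Main results}\label{sec:results}

Our first result makes no assumption on the graph. It says that accuracy $\varepsilon$ at space--bandwidth product $\sigma$ costs at most twice as much as accuracy $1/2$ at space--bandwidth product $32\kappa(\sigma,L)$.

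\begin{theorem}[From coarse to high accuracy]\label{thm:main}
Let $R\in\Z_+$, $\lambda>0$ and $\kappa=\kappa(\lambda R,L)$. On every graph,
\[
N_\varepsilon(R,\lambda)\le2\max_{R\le r\le4\kappa/\lambda}N_{1/2}\Big(r,\frac{32\kappa}{r}\Big).
\]
\end{theorem}

Consequently, a Nyquist-type bound is all that the full Euclidean sampling bound requires.

\begin{theorem}[Local sampling theorem]\label{thm:char}
Let $d\ge1$ be real. The following properties of a graph are equivalent. Each is required for all $r,t\in\Z_+$, $\lambda>0$ and $0<\varepsilon\le1/2$, and the constant $A$ in one depends only on $d$ and on the constant in another.
\begin{itemize}
\item[(a)] $\sum_{x\in B_r}S^t(x,x)\le A(1+r/\sqrt t)^d$.
\item[(b)] $N_{1/2}(r,\lambda)\le A(1+\lambda r)^d$.
\item[(c)] $N_\varepsilon(r,\lambda)\le A\,\kappa(\lambda r,L)^d$.
\item[(d)] There are at most $A\,\kappa(\lambda r,L)^d$ nodes in $B_r$ from whose labels a linear map recovers $\Pi_rf$ within $\varepsilon\|f\|$, for every $f\in\PW_\lambda$.
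\end{itemize}
\end{theorem}

We call such a graph \emph{$d$-Nyquist}. The bounds in (c) and (d) are sharp in all parameters, up to the point where every node is labeled.

\begin{proposition}\label{prop:sharp}
On the flat lattice, $1+N_\varepsilon(R,\lambda)\gtrsim\min\{\kappa(\lambda R,L),R\}^d$ for $0<\lambda\le1$.
\end{proposition}

We next show that the network \eqref{gnn} attains this count. Pointwise errors are measured against
\[
\gamma(x):=\big\langle(I+R^2\Delta)^{-d}\delta_x,\delta_x\big\rangle^{1/2},
\]
which is the natural size at $x$ of a unit signal spread over $B_R$. Indeed, we will see that
\begin{equation}\label{gamma}
\|\Pi_R\gamma\|\lesssim1\ \text{ on $d$-Nyquist graphs},\qquad \gamma(x)\lesssim R^{-d/2}\ \text{ on weighted lattices}.
\end{equation}
For $R\in\Z_+$ and $0<\lambda\le1/2$, we choose the parameters
\begin{equation}\label{param}
\sigma=\lambda R,\qquad\kappa=\kappa(\sigma,L),\qquad\ell=L+\kappa,\qquad t=\lceil\ell/\lambda^2\rceil .
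\end{equation}

\begin{theorem}[Generalization using a GNN]\label{thm:gnn}
On a $d$-Nyquist graph, with the parameters \eqref{param}, say that $\Lambda$ \emph{predicts} $x$ if
\[
|f(x)-\Psi_\Lambda f(x)|\le\varepsilon\,\gamma(x)\|f\|\qquad\text{for all }f\in\PW_\lambda .
\]
There is $n_0\lesssim\kappa^d$ with the following properties.
\begin{itemize}
\item[(i)] Some set $\Lambda\subset B_R$ with $|\Lambda|\le n_0$ predicts every node of $B_R$.
\item[(ii)] If $x_0,\dots,x_n$ are independent draws from any distribution on $B_R$, then $\{x_1,\dots,x_n\}$ predicts $x_0$ with probability at least $1-n_0/(n+1)$.
\end{itemize}
\end{theorem}

The samples in \cite{NWX} form a uniform grid in $[-2,2]^d$. The same design works for arbitrary edge weights.

\begin{theorem}[Uniform samples]\label{thm:grid}
There is $c=c(d)>0$ such that the following holds on every weighted lattice, with the parameters \eqref{param}. If each node of $B_{2R}$ lies within distance $cR/(\ell\log\ell)$ of $\Lambda$, then
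\[
\max_{x\in B_R}|f(x)-\Psi_\Lambda f(x)|\le\varepsilon R^{-d/2}\|f\|\qquad\text{for all }f\in\PW_\lambda .
\]
In particular, a uniform grid of $O((\ell\log\ell)^d)$ labels suffices.
\end{theorem}

Finally, we compare GNNs with NNs. An \emph{instance} is a weighted lattice together with a signal $f\in\PW_{1/R}$ satisfying $\|f\|\le R^{d/2}$. In the coordinates $x/R$, this means bandwidth and $L^2$-norm of order one. A predictor \emph{solves} the instance if its error is at most $\varepsilon$ at every node of $B_R$.

\begin{theorem}[Exponential advantage]\label{thm:sep}
Let $d\in\Z_+$. There is $c=c(d)>0$ such that the following hold whenever $\varepsilon\le c$ and $R\ge1/\varepsilon$.
\begin{itemize}
\item[(i)] The GNN \eqref{gnn} solves every instance with $O((L/\log L)^d)$ labels and weights. Up to a constant factor, no deterministic method solves every instance with fewer labels.
\item[(ii)] Consider any learner, possibly randomized and adaptive, that sees the node features but not the edge weights, and requests at most $c\varepsilon^{-d}$ labels. On some instance, its error exceeds $\varepsilon$ on an expected fraction at least $c$ of $B_R$.
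\item[(iii)] Some instance is solved by no ReLU NN with input $x/R$ and fewer than $c\varepsilon^{-d/2}$ nonzero parameters, whatever its depth and the size of its parameters.
\end{itemize}
\end{theorem}

In (iii), the NN may be designed with full knowledge of the graph and of $f$.

\subsection{Ramifications of the main results}\label{sec:ram}

Property (a) is a weak requirement, and known return estimates verify it in many settings.

\emph{Weighted lattices.} By \eqref{gauss} and monotonicity in $t$, we have $S^t(x,x)\lesssim t^{-d/2}+M^{-d}$. This gives (a), with $A$ depending only on $d$. On the flat lattice, Theorem~\ref{thm:gnn} lowers the $O(L^d)$ samples and weights of \cite{NWX} to $O((L/\log L)^d)$, and it uses two ReLU layers instead of $O(L^d)$.

\emph{Groups.} On a Cayley graph of polynomial growth of degree $d$, one has $S^t(x,x)\le Ct^{-d/2}$ \cite{HSC}. Hence (a) holds, whether or not the group is abelian.

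\emph{Incomplete lattices.} Consider the infinite cluster of supercritical bond percolation on $\Z^d$, $d\ge2$, and let $B_r$ be its intersections with cubes centered at one of its nodes. Barlow's bound \cite[Theorem~1]{Bar}, together with $S^t\le e^{-t\Delta}$, gives $S^t(x,x)\le Ct^{-d/2}$ for $t\ge T_x$, where the stationary variables $T_x$ have stretched exponential tails. Thus $S^t(x,x)\le C(1+T_x)^{d/2}t^{-d/2}$ for all $t$. By the ergodic theorem, (a) holds almost surely with a finite random $A$.

\emph{Manifolds.} On a complete Riemannian manifold, define $N_\varepsilon(r,\lambda)$ using the Laplace--Beltrami operator and geodesic balls around a fixed point.

\begin{corollary}\label{cor:manifold}
Theorem~\ref{thm:main} holds on every complete Riemannian manifold, for real radii and with $128$ in place of $32$. If the manifold has dimension $d$ and nonnegative Ricci curvature, then $N_\varepsilon(R,\lambda)\lesssim\kappa(\lambda R,L)^d$.
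\end{corollary}

\subsection{Proof outline}

A polynomial filter of degree $r$ can damp all frequencies above $k/r$ by a factor $e^{-k}$, and its output on $B_r$ depends only on $B_{2r}$. On a $d$-Nyquist graph, it therefore contracts all but $O(k^d)$ directions by $e^{-k}$. One such filter, with $k\approx L$, gives a local dimension $O(L^d)$.

To do better, we use one filter at each dyadic scale between $R$ and $k/\lambda$. There are $J\approx\log(k/\sigma)$ scales, and the product of the filters is invertible on $\PW_\lambda$ at a modest cost. Discarding the exceptional directions at each scale would multiply the dimension by $J$. We instead follow the volume of a single subspace whose dimension is twice the exceptional one. Every filter shrinks that volume, wherever its exceptional directions lie. This gives accuracy $e^{-ckJ}$ in dimension $O(k^d)$, and solving $k\log(k/\sigma)\approx L$ leads to \eqref{kappa}.

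\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

The argument uses only that $0\le\Delta\le I$ is an operator on a Hilbert space and that the $\Pi_r$ are increasing orthogonal projections satisfying \eqref{speed}. Let $\Delta_r$ be the operator $\Pi_r\Delta\Pi_r$ on the range of $\Pi_r$.

\begin{lemma}\label{lem:dir}
The spectral subspace of $\Delta_r$ for $[0,\omega^2]$ has dimension at most $N_{1/2}(r,2\omega)$.
\end{lemma}

\begin{proof}
Let $u$ lie in this subspace and put $f=P_{2\omega}u$. Then $4\omega^2\|u-f\|^2\le\langle\Delta u,u\rangle\le\omega^2\|u\|^2$, so $\|f\|^2\ge\frac34\|u\|^2$. In particular, $u\mapsto f$ is injective. Moreover, $\|\Pi_rf\|\|u\|\ge\langle f,u\rangle=\|f\|^2$, and hence $\|\Pi_rf\|\ge\frac{\sqrt3}2\|f\|$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $q\in\Z_+$ and $0<\omega\le1/2$. There is a polynomial $p$ of degree $q$ such that $|p|\le1$ on $[0,1]$,
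\[
|p(z)|\le2e^{-2q\omega}\ \text{ on }[\omega^2,1],\qquad\text{and}\qquad p(z)\ge e^{-3qz/\omega}\ \text{ on }[0,\omega^2].
\]
\end{lemma}

\begin{proof}
Put $y(z)=(1+\omega^2-2z)/(1-\omega^2)$ and $p(z)=C_q(y(z))/C_q(y(0))$, where $C_q$ is the Chebyshev polynomial of the first kind. For $z\le\omega^2$, write $y(z)=\cosh2\theta(z)$ with $\theta(z)\ge0$. Then $\sinh^2\theta(z)=(\omega^2-z)/(1-\omega^2)$ and $\theta(0)=\operatorname{artanh}\omega\ge\omega$.

On $[\omega^2,1]$ we have $|y|\le1$, so $|p|\le1/\cosh(2q\omega)$. On $[0,\omega^2]$,
\[
1\ge p(z)=\frac{\cosh2q\theta(z)}{\cosh2q\theta(0)}\ge e^{-2q(\theta(0)-\theta(z))}.
\]
It remains to note that
\[
\theta(0)-\theta(z)\le\sinh\theta(0)-\sinh\theta(z)=\frac{\omega-\sqrt{\omega^2-z}}{\sqrt{1-\omega^2}}\le\frac{3z}{2\omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the maximum in the statement, which we may assume finite. Put $\sigma=\lambda R$ and $k=8\kappa$. If $k>R/2$, the term $r=2R$ has bandwidth greater than $1$. It then equals the rank of $\Pi_{2R}$, and the claim is trivial. Assume therefore that $k\le R/2$.

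\emph{The scales.} Let $J=\lfloor\log_2(k/2\sigma)\rfloor\ge2$, $r_j=2^jR$ and $\omega_j=k/r_j$. Then $\lambda r_J\le k/2$, that is, $r_J\le4\kappa/\lambda$. With $u=L/\sigma$, the inequalities $1\le\log(e+u)\le\sqrt{e+u}$ give
\[
\frac k{2\sigma}\ge4\Big(1+\frac u{\log(e+u)}\Big)\ge\sqrt{e+u}.
\]
Hence $J\ge\frac14\log(e+u)$, and
\begin{equation}\label{kJ}
kJ/2\ge L .
\end{equation}

\emph{One filter.} For $0\le j<J$, let $p_j$ be given by Lemma~\ref{lem:cheb} with $q=r_j$ and $\omega=\omega_j$. By \eqref{speed}, $\Delta^i\Pi_{r_j}=\Delta_{r_{j+1}}^i\Pi_{r_j}$ for $i\le r_j$. Taking adjoints,
\begin{equation}\label{Tj}
T_j:=\Pi_{r_j}p_j(\Delta)=\Pi_{r_j}\,p_j(\Delta_{r_{j+1}})\,\Pi_{r_{j+1}} .
\end{equation}
The operator $T_j$ is a contraction. By \eqref{Tj}, its norm is at most $2e^{-2k}\le e^{-3k/2}$ on the orthogonal complement of the spectral subspace of $\Delta_{r_{j+1}}$ for $[0,\omega_j^2]$. Since $2\omega_j=32\kappa/r_{j+1}$, Lemma~\ref{lem:dir} shows that this complement has codimension at most $m$.

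Set $n=2m+1$. The restriction of $T_j$ to any $n$-dimensional subspace has at least $m+1$ singular values not exceeding $e^{-3k/2}$, and none exceeding $1$. Thus $T_j$ multiplies $n$-dimensional volumes by at most $e^{-3kn/4}$.

\emph{The product.} Let $p=p_0\cdots p_{J-1}$. Since $T_j=T_j\Pi_{r_{j+1}}$, we have the exact identity
\[
T:=T_0T_1\cdots T_{J-1}=\Pi_R\,p(\Delta).
\]
So $T$ multiplies $n$-dimensional volumes by at most $e^{-3kJn/4}$. On the other hand, $\lambda\le\omega_j$ for all $j<J$, and Lemma~\ref{lem:cheb} gives, for $z\in[0,\lambda^2]$,
\[
p(z)\ge\exp\Big(-\frac{3\lambda^2}k\sum_{j<J}r_j^2\Big)\ge\exp\Big(-\frac{\lambda^2r_J^2}k\Big)\ge e^{-k/4}.
\]
Hence $p(\Delta)$ is invertible on $\PW_\lambda$, with inverse of norm at most $e^{k/4}$.

Suppose that $N_\varepsilon(R,\lambda)\ge n$, and let $E\subset\PW_\lambda$ be an $n$-dimensional subspace witnessing this. Every nonzero $g$ in $p(\Delta)^{-1}E\subset\PW_\lambda$ satisfies $\|Tg\|>\varepsilon e^{-k/4}\|g\|$. Comparing volumes on this subspace yields
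\[
\varepsilon<e^{k/4-3kJ/4}\le e^{-kJ/2},
\]
which contradicts \eqref{kJ}. Therefore $N_\varepsilon(R,\lambda)\le2m$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:char} and~\ref{thm:gnn}}\label{sec:pfgnn}

\subsection{Equivalence of (a), (b) and (c)}

Let $\Theta(r,\lambda):=\sum_{x\in B_r}\deg(x)\|P_\lambda\delta_x\|^2$. This is the sum of the squared singular values of $\Pi_rP_\lambda$. Consider the auxiliary property
\begin{equation}\label{trace}
\Theta(r,\lambda)\lesssim(1+\lambda r)^d\qquad\text{for all }r,\lambda .
\end{equation}
We use the identity $S^t(x,x)=\deg(x)\langle S^t\delta_x,\delta_x\rangle$ and the inequality
\begin{equation}\label{inv}
(1-\lambda^2)^{-\lceil s/\lambda^2\rceil}\le e^{2s}\qquad(0<\lambda\le1/2,\ s\ge1).
\end{equation}

Assume (a). For $\lambda\le1/2$, \eqref{inv} gives $P_\lambda\le e^2S^{\lceil\lambda^{-2}\rceil}$, and \eqref{trace} follows. For $\lambda>1/2$, use $\Theta(r,\lambda)\le|B_r|\le2\sum_{x\in B_r}S(x,x)$. Conversely, \eqref{trace} implies (a), because $S^t\le\sum_{i\ge1}e^{-(i-1)^2}P_{i/\sqrt t}$.

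Next, \eqref{trace} implies (b) since $N_{1/2}\le4\Theta$, and (b) implies (c) by Theorem~\ref{thm:main}. Finally, (c) implies \eqref{trace}:
\[
\Theta(r,\lambda)\le\sum_{i\ge1}e^{2-2i}N_{e^{-i}}(r,\lambda)\lesssim\sum_{i\ge1}e^{-2i}(1+\lambda r+i)^d\lesssim(1+\lambda r)^d .
\]

We can now justify \eqref{gamma}. By the spectral theorem,
\[
\gamma(x)^2\le\sum_{i\ge0}4^{(1-i)d}\|P_{2^i/R}\delta_x\|^2 .
\]
Summing against $\deg$ over $B_R$ and applying \eqref{trace} gives the first bound. On a weighted lattice, \eqref{inv} and \eqref{gauss} give $\|P_\mu\delta_x\|^2\lesssim\mu^d$ for $1/R\le\mu\le1/2$, and this is trivial for $\mu>1/2$. The second bound follows.

\subsection{From the local dimension to labels}

For the rest of this section we assume (a)--(c). The first lemma turns the local dimension into a pointwise statement.

\begin{lemma}\label{lem:point}
Let $\mu>0$ and $0<\eta\le1/2$. There is a subspace $Y$ with $\dim Y\le N_\eta(2R,\mu)$ such that
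\[
\dist(P_\mu\delta_x,Y)\lesssim\eta\,(1+\mu R)^d\,\gamma(x)\qquad\text{for all }x\in B_R .
\]
\end{lemma}

\begin{proof}
Let $D=\lceil d\rceil$ and $q=\max\{1,\lfloor\min(R/D,1/\mu)\rfloor\}$, so that $1\le R/q\lesssim1+\mu R$. The formula
\[
F(\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2,\qquad0\le\theta\le\pi/2,
\]
defines a polynomial $F$ of degree $q-1$. Thus $p=F^D$ has degree at most $R$.

On the part of $[0,1]$ where $z\le\mu^2$, we have $F(z)\ge4/\pi^2$. Indeed, either $q=1$ and $F\equiv1$, or $q\sin\theta\le1$ and hence $q\theta\le\pi/2$. So $p(\Delta)$ has an inverse $U$ on $\PW_\mu$ with $\|U\|\lesssim1$. On all of $[0,1]$,
\[
0\le F(z)\le\min\Big\{1,\frac1{q^2z}\Big\}\le\frac{2(R/q)^2}{1+R^2z}.
\]
Since $p^2\le F^d$, this gives $\|p(\Delta)\delta_x\|\lesssim(1+\mu R)^d\gamma(x)$.

For $x\in B_R$, the vector $p(\Delta)\delta_x$ is supported in $B_{2R}$, so
\[
P_\mu\delta_x=U\,(P_\mu\Pi_{2R})\,p(\Delta)\delta_x .
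\]
Truncating its singular value decomposition, we approximate $P_\mu\Pi_{2R}$ within $\eta$ by an operator of rank $N_\eta(2R,\mu)$ with range in $\PW_\mu$. Take $Y$ to be the image of that range under $U$.
\end{proof}

The second lemma is the classical maximal volume argument behind Fekete points.

\begin{lemma}\label{lem:fekete}
Let $(v_x)_{x\in Z}$ be finitely many vectors, each within $\eta$ of a subspace of dimension at most $n$. There is $\Lambda\subset Z$ with $|\Lambda|\le n$ such that, for every $x\in Z$,
\[
\Big\|v_x-\sum_{y\in\Lambda}c_y(x)v_y\Big\|\le(n+1)\eta\qquad\text{for some }|c_y(x)|\le1 .
\]
\end{lemma}

\begin{proof}
Let $v'_x$ be the projection of $v_x$ onto the subspace. Among these projections, choose a basis $(v'_y)_{y\in\Lambda}$ of their span with maximal volume. By Cramer's rule, $v'_x=\sum_yc_y(x)v'_y$ with $|c_y(x)|\le1$. Now apply the triangle inequality.
\end{proof}

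\begin{proof}[Proof of Theorem~\ref{thm:gnn}]
Let $a\ge2$ be a constant to be chosen, and put $\mu=a\lambda$ and $b=a^2\ell$. Until it is chosen, implied constants do not depend on $a$. Recall that $\sigma\le\kappa\le\ell$ and $\ell\ge1$.

For $z\ge\mu^2$, put $y=\ell z/\lambda^2\ge b$. Then $tz\ge y$ and $R^2z=\sigma^2y/\ell\le y^2$. Hence
\[
\|S^t(I-P_\mu)\delta_x\|^2\le\gamma(x)^2\sup_{z\ge\mu^2}e^{-2tz}(1+R^2z)^d\lesssim e^{-b}\gamma(x)^2 .
\]
Apply Lemma~\ref{lem:point} with $\eta=e^{-b}$. Since $\mu R\le b$, we obtain
\[
\dist(\varphi_x,S^tY)\lesssim\big(e^{-b}(1+b)^d+e^{-b/2}\big)\gamma(x)\lesssim e^{-b/2}\gamma(x),\qquad x\in B_R .
\]
Let $n_0=\dim Y$. We have $\kappa(2a\sigma,a^2\ell)\le a^2\kappa(\sigma,\ell)\le2a^2\kappa$, so (c) gives $n_0\lesssim(a^2\kappa)^d\le b^d$.

Now let $Z\subset B_R$ be arbitrary, and apply Lemma~\ref{lem:fekete} to the vectors $\varphi_x/\gamma(x)$, $x\in Z$. We obtain $\Lambda\subset Z$ with $|\Lambda|\le n_0$ and
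\[
\|(I-Q_\Lambda)\varphi_x\|\lesssim b^de^{-b/2}\gamma(x)\lesssim e^{-a^2\ell/4}\gamma(x),\qquad x\in Z .
\]
Fix $a=a(A,d)$ so large that this implies
\begin{equation}\label{good}
\|(I-Q_\Lambda)\varphi_x\|\le e^{-3\ell}\gamma(x),\qquad x\in Z .
\end{equation}
By \eqref{inv}, each $f\in\PW_\lambda$ equals $S^tg$ for some $g$ with $\|g\|\le e^{2\ell}\|f\|$. As $e^{-\ell}\le\varepsilon$, it follows from \eqref{err} and \eqref{good} that $\Lambda$, and every finite superset of $\Lambda$, predicts all of $Z$.

Taking $Z=B_R$ proves (i). For (ii), we use the leave-one-out argument for sample compression \cite{LW}. Take $Z=\{x_0,\dots,x_n\}$, and select one index for each node of the resulting $\Lambda$. If $i$ is not selected, then $\{x_j:j\ne i\}$ contains $\Lambda$ and so predicts $x_i$. Thus at most $n_0$ of the $n+1$ draws fail to be predicted by the others. Exchangeability gives (ii).
\end{proof}

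\begin{proof}[Completion of the proof of Theorem~\ref{thm:char}]
Assume (a)--(c). For $\lambda\le1/2$, property (d) follows from Theorem~\ref{thm:gnn}(i) and \eqref{gamma}, after dividing $\varepsilon$ by a constant. For $\lambda>1/2$, label all $|B_r|\lesssim(1+\lambda r)^d$ nodes. Conversely, (d) implies (b) by the observation in \S\ref{sec:band}.
\end{proof}

\begin{remark}[Samples as weights]\label{rem:stable}
The proof remains valid if $\gamma$ is replaced by a larger function. On a weighted lattice, we may take a constant multiple of $R^{-d/2}$. Lemma~\ref{lem:fekete} then yields a sampling formula $f(x)\approx\sum_{y\in\Lambda}c_y(x)f(y)$ on $B_R$, with error $O(\varepsilon R^{-d/2}\|f\|)$ and $|c_y(x)|\le1$. As in \cite{NWX}, its only weights that depend on $f$ are the samples. It amplifies label errors by at most $n_0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:grid}}\label{sec:pfgrid}

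The error $u=f-\Psi_\Lambda f$ vanishes on $\Lambda$. By Lemma~\ref{lem:train} and \eqref{inv}, it has the form $u=S^tg$ with $\|g\|\le e^{2\ell}\|f\|$. We bound $u$ by its own oscillation, in a norm concentrated on $B_R$.

Let $b$ be a large constant depending on $d$; implied constants will not depend on $b$. Put
\[
m=\lceil b\ell\rceil,\qquad j=\lceil\log m\rceil,\qquad H=\lfloor R/(bmj)\rfloor,\qquad T=H^2 .
\]
Choose $c$, depending only on $b$, so that $cR/(\ell\log\ell)\le R/(2b^2mj)$. If the last quantity is less than $1$, all of $B_{2R}$ is labeled and there is nothing to prove. Otherwise $H\ge R/(2bmj)$, and every $x\in B_{2R}$ lies within $H/b$ of some $x'\in\Lambda$.

\paragraph{Factoring out a smoothing step.} Define the polynomial
\[
q(\zeta)=\frac{1-(1-\zeta^j)^m}{\zeta}.
\]
Then $u=S^Tv+u'$, where $v=q(S^T)u$ and $u'=(I-S^{jT})^mu$. Since $t\ge\ell R^2/\sigma^2\ge R^2/\ell$, we have $2jTm\le t$. Therefore
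\[
\|(I-S^{jT})^mS^{t-T}\|\le\sup_{z\ge0}(jTz)^me^{-tz/2}=\Big(\frac{2jTm}{et}\Big)^m\le e^{-m}.
\]
By \eqref{gauss} and the Cauchy--Schwarz inequality, it follows that $\|u'\|_\infty\lesssim H^{-d/2}e^{-m}\|g\|$.

\paragraph{A weighted bound.} Let $\psi(x)=\exp\big(-\frac mR\min\{(|x|-R)_+,R\}\big)$. This equals $1$ on $B_R$ and $e^{-m}$ outside $B_{2R}$. We claim that
\begin{equation}\label{weighted}
\|\psi v\|\lesssim\|\psi u\| .
\end{equation}
Put $K=\psi S^T\psi^{-1}$, so that $\psi v=q(K)\psi u$. We have
\[
\Big|\frac{\psi(x)}{\psi(y)}-1\Big|\le\frac{mH}R\cdot\frac{|x-y|}H\,e^{|x-y|/(2H)}.
\]
Schur's test and \eqref{gauss} give $\|K-S^T\|\lesssim mH/R\le1/(bj)$. The numerical range of $K$ therefore lies within $O(1/(bj))$ of $[0,1]$. The Crouzeix--Palencia theorem \cite{CP} states that $\|q(K)\|$ is at most $1+\sqrt2$ times the supremum of $|q|$ on the numerical range. So it suffices to bound $q$ on this neighborhood of $[0,1]$.

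If $|\zeta|=1/e$, then $|\zeta^j|\le1/m$, and so $|q(\zeta)|\le e(1+e)$. By the maximum principle, this bound holds for $|\zeta|\le1/e$. At the remaining points of the neighborhood, for large $b$, we have $|\arg\zeta^j|\le\pi/6$ and $|\zeta^j|\le3/2$. Hence $|1-\zeta^j|\le1$ and $|q(\zeta)|\le2e$. This proves \eqref{weighted}.

\paragraph{Using the labels.} For $x\in B_{2R}$, we have $u(x)=u(x)-u(x')$. Since $\psi(x)\le\psi(y)e^{|x-y|/(2H)}$, estimate \eqref{holder} gives
\begin{equation}\label{osc}
\psi(x)|u(x)|\lesssim b^{-\alpha}\sum_yH^{-d}e^{-|x-y|/(2H)}\psi(y)|v(y)|+H^{-d/2}e^{-m}\|g\| .
\end{equation}
Take norms over $B_{2R}$, using Young's inequality and \eqref{weighted}. The part of $\psi u$ outside $B_{2R}$ has norm at most $e^{-m}\|g\|$. Thus
\[
\|\psi u\|\lesssim b^{-\alpha}\|\psi u\|+(R/H)^{d/2}e^{-m}\|g\| .
\]
For large $b$, the first term on the right is absorbed. Returning to \eqref{osc} with the Cauchy--Schwarz inequality and \eqref{weighted}, we find, for $x\in B_R$,
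\[
|u(x)|\lesssim R^{-d/2}(R/H)^de^{-m}\|g\|\lesssim m^{3d}e^{2\ell-m}R^{-d/2}\|f\| .
\]
As $m\ge b\ell$, a large enough $b$ gives $|u(x)|\le e^{-\ell}R^{-d/2}\|f\|$. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{sec:pfsep}

The upper bound in (i) follows from Theorem~\ref{thm:gnn}(i) and \eqref{gamma}, with $\sigma=1$ and with $\varepsilon$ divided by a constant. Conversely, a method that solves all instances on the flat lattice recovers $\Pi_Rf$ within $O(\varepsilon)$ on the unit ball of $\PW_{1/R}$. The lower bound in (i) then follows from \S\ref{sec:band} and Proposition~\ref{prop:sharp}.

For (ii) and (iii), we encode about $\varepsilon^{-d}$ independent signs in a low-frequency eigenfunction. We take $M=5R$, which is the node set used in \cite{NWX}.

\subsection{A family of instances}

Write $\mathcal L_wf(x)=\sum_yw(x,y)(f(x)-f(y))$, so that $\Delta=\mathcal L_w/(8d)$. Let $\mathcal L_1$ correspond to unit weights. With $\theta=\pi/(10R+1)$, the function $f_0(x)=\sin(\theta x_1)$ satisfies
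\[
\mathcal L_1f_0=\nu f_0,\qquad\nu=4\sin^2(\theta/2)\le R^{-2}.
\]
This holds also at the boundary, because $\sin(\theta(5R+1))=\sin(5R\theta)$. Writing $\partial f(x)=f(x+e_1)-f(x)$, we have $\partial f_0\gtrsim1/R$ on $B_R$.

Fix a smooth $\beta:\R^d\to[-1,1]$ that is compactly supported in $(-1,1)^d$, odd in its first variable, and equal to $1$ on $[1/4,3/4]^d$. For an integer $2\le h\le R/2$, let $\mathcal Z=4h\Z^d\cap[-R/2,R/2]^d$. The cells $z+[-h,h]^d$, $z\in\mathcal Z$, are disjoint and lie in $[-R,R]^d$. Given $s\in\{\pm1\}^{\mathcal Z}$ and a small constant $c_1$, put
\[
b_s(x)=c_1\frac hR\sum_{z\in\mathcal Z}s_z\,\beta\Big(\frac{x-z}h\Big),\qquad f_s=f_0+b_s .
\]

We choose weights that make $f_s$ an exact eigenfunction. The function $E=(\mathcal L_1-\nu)b_s$ is supported in the cells, and Taylor's formula gives $|E|\lesssim c_1/(Rh)$. In each cell it is odd in $x_1-z_1$, so its sum across the cell along any line parallel to $e_1$ is zero. Consequently,
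\[
F(x):=\sum_{i\ge0}E(x-ie_1)
\]
is supported in the cells, and $|F|\lesssim c_1/R$. Also $|\partial b_s|\lesssim c_1/R$, so $\partial f_s\gtrsim1/R$ on $B_R$ when $c_1$ is small.

For $x\in B_R$, give the edge $\{x,x+e_1\}$ the weight $1+F(x)/\partial f_s(x)$. Give all other nearest-neighbor edges the weight $1$. For small $c_1=c_1(d)$, these weights lie in $[1/2,2]$, and
\[
\mathcal L_wf_s(x)=\mathcal L_1f_s(x)-F(x)+F(x-e_1)=\mathcal L_1f_s(x)-E(x)=\nu f_s(x).
\]
Hence $f_s\in\PW_{1/R}$. As $|f_s|\le2$, there is $c_2=c_2(d)\le1$ such that $c_2f_s$, with these weights, is an instance.

Take $h=\lceil2\varepsilon R/(c_1c_2)\rceil$. This is admissible because $\varepsilon$ is small and $\varepsilon R\ge1$. The number $K=|\mathcal Z|$ of cells satisfies $K\gtrsim(R/h)^d\gtrsim\varepsilon^{-d}$. Call the nodes of $z+[h/4,3h/4]^d$ \emph{marked}. Each cell has at least $(h/4)^d$ marked nodes, and at each of them
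\begin{equation}\label{marked}
c_2f_s(x)=c_2f_0(x)+s_za,\qquad a:=c_1c_2h/R\ge2\varepsilon .
\end{equation}

\subsection{Labels and weights}

\begin{proof}[Proof of (ii)]
Draw $s$ uniformly at random. Each label reveals at most one sign. After at most $K/2$ queries, at least $K/2$ cells have not been queried. Given everything the learner has seen, including its own randomness, their signs are still uniform. By \eqref{marked}, the error at each of their marked nodes exceeds $\varepsilon$ with conditional probability at least $1/2$. The expected number of such errors is at least $\frac K4(h/4)^d\gtrsim|B_R|$. Some fixed $s$ therefore satisfies the same bound.
\end{proof}

\begin{proof}[Proof of (iii)]
We count sign patterns as in \cite{GJ,Yar}. Choose one marked node $x_z$ in each cell. If an NN $\Phi$ solves the instance $s$, then $\Phi(x_z/R)-c_2f_0(x_z)$ has sign $s_z$ for every $z$.

A network with at most $W$ nonzero parameters has at most $W$ neurons that affect its output, and there are $e^{O(W\log(2W))}$ such architectures. Fix one of them. For each of the $K$ inputs and each of the at most $2^W$ activation patterns, the pre-activations and the output are polynomials of degree at most $W$ in the parameters. Subtract $c_2f_0(x_z)$ from each output. The signs of these at most $K(W+1)2^W$ polynomials determine the $K$ signs above.

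By Warren's theorem, in the form given in \cite{GJ}, a family of $P\ge W$ polynomials of degree at most $D$ in $W$ real variables has at most $(8eDP/W)^W$ sign vectors. Hence networks with $W$ parameters solve at most $e^{O(W^2+W\log K)}$ of the $2^K$ instances. Solving all of them forces $W\gtrsim\sqrt K\gtrsim\varepsilon^{-d/2}$.
\end{proof}

\section{Discussion}\label{sec:disc}

The rapid convergence of local sampling requires neither Fourier analysis nor smoothness. It follows from the locality of the Laplacian and a count of its low frequencies. A GNN inherits this rate through mean aggregation. An NN sees only the regularity of the signal in the node features, which can be poor.

The results have limits. Optimality is meant in the worst case over graphs, and a particular graph may need fewer labels. The exponential separation uses nonconstant edge weights; on the flat cube, NNs of size polynomial in $L$ suffice \cite{OSZ}. Training is analyzed with exact labels and exact minimization, and the only stability statement is Remark~\ref{rem:stable}. Finally, for fixed $\sigma$, the uniform grid of Theorem~\ref{thm:grid} exceeds the optimal count by a factor of order $(\log L)^{2d}$. We do not know how much of that factor is necessary when the labels are fixed independently of the edge weights and every node must be predicted.

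\appendix

\section{Proof of Proposition~\ref{prop:sharp}}

Put $\sigma=\lambda R$. On the flat lattice, $\Delta$ is the Fourier multiplier $\frac1{2d}\sum_i\sin^2(\xi_i/2)$. The eigenvalues of $\Delta_R$ are its values at $\xi_i=\pi j_i/(2R+2)$, $1\le j_i\le2R+1$. Those with all $j_i\le\sigma/2$ are at most $\lambda^2/4$, so Lemma~\ref{lem:dir} gives
\begin{equation}\label{nyq}
N_\varepsilon(R,\lambda)\ge N_{1/2}(R,\lambda)\ge\lfloor\sigma/2\rfloor^d .
\end{equation}

For a second bound we use complex scalars, which does not change singular values. Let $n$ be an integer with $\max\{1,\sigma\}\le n\le R$. Put $\beta=\lambda/(n+1)$ and $h=\lfloor R/n\rfloor$, so that $\beta R\le1$ and $\beta h\ge\sigma/(4n^2)$. For a polynomial $Q(z)=\sum_{j=0}^nc_jz^j$, define
\[
u(x)=\frac{\sin(\beta x/2)}{\beta x/2}\,Q(e^{\mathrm i\beta x}),\qquad x\in\Z .
\]
Its spectrum lies in $[-\lambda,\lambda]$, and $\sum_x|u(x)|^2=(2\pi/\beta)\sum_j|c_j|^2$.

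For each integer $0\le a<h$, consider the points $z_i=e^{\mathrm i\beta(-R+a+ih)}$, $0\le i\le n$. They satisfy $|z_i-z_j|\ge\frac2\pi\beta h|i-j|$. Lagrange interpolation gives
\[
\Big(\sum_j|c_j|^2\Big)^{1/2}\le\max_{|z|=1}|Q(z)|\le\frac1{n!}\Big(\frac{2\pi}{\beta h}\Big)^n\max_i|Q(z_i)|\le\Big(\frac{70n}\sigma\Big)^n\max_i|Q(z_i)| .
\]
The integers $-R+a+ih$ are distinct and lie in $[-R,R]$, where the first factor of $u$ is at least $1/2$. Summing over $a$,
\[
\sum_{|x|\le R}|u(x)|^2\ge\frac{\beta h}{8\pi}\Big(\frac\sigma{70n}\Big)^{2n}\sum_x|u(x)|^2\ge\Big(\frac\sigma{70n}\Big)^{4n}\sum_x|u(x)|^2 .
\]
The $d$-fold tensor power of this space of sequences lies in $\PW_\lambda$. Therefore
\begin{equation}\label{tail}
N_\varepsilon(R,\lambda)\ge n^d\qquad\text{if}\quad2dn\log(70n/\sigma)<L .
\end{equation}

Let $y=L/\log(e+L/\sigma)$ and $n=\min\{R,\lfloor y/(20d)\rfloor\}$. Then $\min\{\kappa(\sigma,L),R\}\lesssim1+\sigma+n$. If $n<\max\{1,\sigma\}$, the claim follows from \eqref{nyq}. Otherwise, $70n/\sigma\le(e+L/\sigma)^2$, so the condition in \eqref{tail} holds and the claim follows from \eqref{tail}. \qed

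\section{Proof of Corollary~\ref{cor:manifold}}

Let $D$ be the square root of the nonnegative Laplace--Beltrami operator, and put
\[
g(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2=\int_{-1}^1(1-|s|)\cos(s\xi)\,ds .
\]
For a large integer $R'$, let $\tau=R/R'$ and $\Delta'=I-g(\tau D)$. Let $\Pi'_{r'}$ be multiplication by the indicator of the closed ball of radius $\tau r'$. Then $0\le\Delta'\le I$. Property \eqref{speed} holds because $\cos(sD)$ enlarges supports by at most $|s|$ \cite{CGT}. Thus the proof in \S\ref{sec:pfmain} applies to $\Delta'$ and its local dimension $N'$.

We have $1-g(\xi)\le\xi^2$, and for small $\mu$, the inequality $1-g(\xi)\le\mu^2$ forces $|\xi|\le4\mu$. Hence, for $R'$ large enough,
\[
N_\varepsilon(R,\lambda)\le N'_\varepsilon(R',\tau\lambda)\le2\max_{R'\le r'\le4\kappa/(\tau\lambda)}N'_{1/2}\Big(r',\frac{32\kappa}{r'}\Big)\le2\sup_{R\le r\le4\kappa/\lambda}N_{1/2}\Big(r,\frac{128\kappa}r\Big).
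\]

If the Ricci curvature is nonnegative, the heat kernel satisfies $p_t(x,x)\lesssim1/\operatorname{vol}B(x,\sqrt t)$ \cite{LY}. For $x\in B_r$, we have $B_r\subset B(x,2r)$, so Bishop--Gromov comparison gives $p_t(x,x)\lesssim(1+r/\sqrt t)^d/\operatorname{vol}B_r$. Therefore
\[
N_{1/2}(r,\mu)\le4e\int_{B_r}p_{\mu^{-2}}(x,x)\,dx\lesssim(1+\mu r)^d,
\]
and the second assertion follows from the first. \qed

\end{document}
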